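# How Small Can a Domain Be? Sharp Sample Thresholds for Invariant PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor PCA looks for the directions that lie in the top-$k$ principal subspace of every domain. Known guarantees for this invariant subspace require each domain to be large enough for its own PCA. We determine how far polynomially many domains can make up for small ones when the covariances are otherwise arbitrary. Suppose that the dimension is $p$, that each domain has at most $r$ principal dimensions beyond the invariant ones, and that a known variance level separates principal from non-principal eigenvalues. Then order $p^{1-1/(2r-1)}$ observations per domain suffice to identify the invariant subspace, and no smaller power of $p$ does. Without such a level, the exponent jumps to one. In contrast, a $k$-dimensional subspace that *contains* the invariant subspace can be found to any accuracy from a constant number of observations per domain. Our methods run in polynomial time and need only fourth moments. Our lower bounds apply to all estimators, already for Gaussian data.

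## 1 Introduction

Data for principal component analysis (PCA) often come from many sources, such as clinics, sensors or time windows, whose leading directions differ. Seiter, Fries, von Kügelgen and Peters [14] proposed to concentrate on the *maximal invariant subspace* $\mathcal S_\star$, the intersection of the top-$k$ principal subspaces of all domains. They distinguish two goals: finding a rank-$k$ embedding that contains $\mathcal S_\star$, and recovering $\mathcal S_\star$ itself. Their method, Anchor PCA, achieves both as the sample size of every domain grows.

Anchor PCA begins with a separate PCA in each domain. The finite-sample theory for related methods also assumes that the local principal subspaces can be estimated [11, 12, 15, 16, 18]. In dimension $p$ with a bounded spectrum, this takes order $p$ observations per domain. Yet domains are often numerous and small. Each brings its own unknown covariance, so this is an incidental-parameter problem [13], and it is not clear how much further domains help.

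We settle this question at the level of powers of $p$. With polynomially many domains, the required sample sizes are as follows, where $r$ is a known bound on $k-\dim\mathcal S_\star$.

| Goal | Observations per domain |
|---|---|
| Find a $k$-dimensional subspace containing $\mathcal S_\star$ | constant |
| Identify $\mathcal S_\star$, given a common variance level | $p^{1-1/(2r-1)}$ |
| Identify $\mathcal S_\star$, without such a level | $p$ |

The middle row runs through $p^0,p^{2/3},p^{4/5},p^{6/7},\dots$. Thus $\mathcal S_\star$ can be identified even when no single domain can estimate its own principal subspace. The two goals of [14] can also be as far apart as a constant and $p$.

After the setting and an example, §2 defines the tasks. §3 and §4 state the upper and lower bounds, and §5 describes the methods. Appx. A discusses related work, and Appx. B contains the proofs.

### 1.1 Setting and notation

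There are $E$ independent domains. Domain $e$ provides $n$ i.i.d. centered observations $x_{e,i}\in\mathbb R^p$ with covariance $\Sigma_e$. Fix $k\ge1$, $\delta\in(0,1)$ and $\kappa\ge3$, and let $p>k$. Throughout, we assume that
$$
\Sigma_e\preceq I,\qquad \lambda_k(\Sigma_e)-\lambda_{k+1}(\Sigma_e)\ge\delta,\qquad \mathbb E(u^\top x_{e,i})^4\le\kappa\ \text{ for all unit }u. \tag{1}
$$
Let $\Pi_e$ be the top-$k$ projector of $\Sigma_e$, let $\Pi_e^\perp=I-\Pi_e$, and let $\mathcal S_\star=\bigcap_e\operatorname{Im}\Pi_e$. The remaining eigenvalues are arbitrary, and $\mathcal S_\star$ need not be spanned by eigenvectors. We ask:

> How large must $n$ be if $E$ may be any polynomial in $p$?

A bar denotes an average over domains. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_{\mathcal S}$ for the projector onto $\mathcal S$, and $\mathcal O_{p\times t}$ for the $p\times t$ matrices with orthonormal columns. Constants $C,c>0$ may change between lines and depend only on $k,\delta,\kappa$ and the level $\tau$ below. Running time counts real arithmetic operations and eigendecompositions.

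### 1.2 Motivating example

Let $k=2$ and fix orthonormal directions $u_1,u_2$. Some domains also have a random direction of variance $1$, orthogonal to both. All other variances are at most $1/3$.

| Domains | Variance of $u_1$ | Variance of $u_2$ | Random direction, scenario I | Random direction, scenario II |
|---|---|---|---|---|
| odd | $1$ | $2/3$ | present | absent |
| even | $2/3$ | $1$ | absent | present |

The invariant direction is $u_1$ in scenario I and $u_2$ in scenario II. The plane $\operatorname{span}(u_1,u_2)$ contains it in both cases. Identification, however, requires knowing which domains have the random direction, and small domains can hide this. The example uses eigengaps that lie at different heights in different domains. Ruling this out leads to the fractional exponents.

## 2 Containment, identification and sample exponents

**Definition 2.1 (Tasks).** A $k$-dimensional subspace $\mathcal V$ *contains $\mathcal S_\star$ to accuracy $\varepsilon$* if $\|(I-\Pi_{\mathcal V})\Pi_{\mathcal S_\star}\|\le\varepsilon$. A subspace $\widehat{\mathcal S}$ *identifies $\mathcal S_\star$ to accuracy $\varepsilon$* if $\|\Pi_{\widehat{\mathcal S}}-\Pi_{\mathcal S_\star}\|\le\varepsilon$.

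**Definition 2.2 (Agreement gap and common level).** The domains have *agreement gap* $\gamma$ if $I-\overline\Pi\succeq\gamma(I-\Pi_{\mathcal S_\star})$. They have *common level* $\tau\in(0,1-\delta)$ if $\lambda_{k+1}(\Sigma_e)\le\tau$ and $\lambda_k(\Sigma_e)\ge\tau+\delta$ for all $e$.

For identification we assume an agreement gap $\gamma$ and a known bound $\dim\mathcal S_\star\ge m$, where $0\le m<k$. The choice $m=0$ means that nothing is known about the dimension. Put
$$
r:=k-m,\qquad a_r:=1-\frac1{2r-1}.
$$

**Definition 2.3 (Sample exponent).** The *sample exponent* of a task is the infimum of the $a\ge0$ for which some constant $C$ has the following property. For all $p$ and all $\varepsilon,\gamma\in(0,1/2]$, some method succeeds with probability at least $0.9$ whenever
$$
n\ge C(\varepsilon\gamma)^{-C}p^{a},\qquad E\ge C\,(p/(\varepsilon\gamma))^{C}. \tag{2}
$$

## 3 Recovery guarantees

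Containment needs no assumption beyond (1). Define
$$
c_0:=\frac{\delta^{2k}}{k+4^k},\qquad D:=\Big\lceil\frac1\delta\log\frac{544(k+1)^2}{c_0}\Big\rceil,\qquad n_0:=k(k+1)+D .
$$

**Theorem 3.1 (Containment from domains of constant size).** Let $\varepsilon\in(0,1/2]$, $n\ge n_0$ and $E\ge C\varepsilon^{-C}p\,(1+p/n)^{n_0}$. With probability at least $0.99$, Algorithm 1 returns, in polynomial time, a $k$-dimensional subspace that contains $\mathcal S_\star$ to accuracy $\varepsilon$.

The number $n_0$ depends on neither $p$ nor $\varepsilon$, so there is no error floor. The method uses no agreement gap, no common level and no knowledge of $\dim\mathcal S_\star$.

**Theorem 3.2 (Identification from sublinear domains).** Suppose that the domains have a known common level $\tau$, agreement gap $\gamma$ and $\dim\mathcal S_\star\ge m$. There is a constant $C$ such that, under (2) with $a=a_r$, a polynomial-time method identifies $\mathcal S_\star$ to accuracy $\varepsilon$ with probability at least $0.9$.

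Here is the origin of the number $2r-1$. Two rival candidates for $\mathcal S_\star$ span at least $m+1$ dimensions. If repeated multiplication by $\Sigma_e$ expands this span beyond $k$ dimensions, a polynomial statistic averaged over domains exposes the wrong candidate. Otherwise the expansion stops after $r-1$ steps. The action of $\Sigma_e$ on the resulting space is then determined by the moments $u^\top\Sigma_e^jv$ with $j\le2r-1$. A single domain can estimate the $j$th moment once $n\gg p^{1-1/j}$.

## 4 Optimality of the sample sizes

In both theorems below the data are Gaussian, $b\ge1$ is arbitrary, and $p\to\infty$ with $n\le p^a$ and $p\le E\le p^b$.

**Theorem 4.1 (The exponent $a_r$ is sharp).** Let $r\ge2$ and $0<a<a_r$. There are $\varepsilon,\gamma>0$, independent of $p$, for which the following holds. Over the instances allowed in Thm. 3.2, every estimator identifies $\mathcal S_\star$ to accuracy $\varepsilon$ with worst-case probability at most $1/2+o(1)$.

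If $m\ge1$, this remains true when $\dim\mathcal S_\star=m$ is known, and $\gamma$ can be chosen independently of $a$ and $b$.

**Theorem 4.2 (No sublinear exponent without a common level).** Let $1\le m<k$, $\delta\le1/3$ and $0<a<1$. Over the instances with $\dim\mathcal S_\star=m$ and agreement gap $1/3$, every estimator identifies $\mathcal S_\star$ to accuracy $1/3$ with worst-case probability at most $1/2+o(1)$.

In Thm. 4.1, the constants depend on $b$: below the threshold, no single power of $p$ gives enough domains for all $\varepsilon$ and $\gamma$. In Thm. 4.2, every polynomial fails at the same constant accuracy.

**Corollary 4.3.** For Gaussian data, containment has sample exponent $0$, and identification with a known common level has sample exponent $1-1/(2r-1)$. For $m\ge1$ and $\delta\le1/3$, identification without a common level has sample exponent $1$.

## 5 Learning methods for small domains

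### 5.1 Containing the invariant subspace

A polynomial of degree $N$ in $\Sigma_e$ has an unbiased estimator from $N$ observations. However, polynomials of fixed degree cannot approximate $\Pi_e$ arbitrarily well. We use rational functions instead and multiply by their denominators. This reweights the domains, which is harmless because an invariant direction is invariant under every weighting.

Let $\varphi(x)=(1,x,\dots,x^k)^\top$. For $B\succeq0$ and $\eta>0$, define
$$
\begin{gathered}
H=\big(\operatorname{Tr}(B\Sigma^{i+j})\big)_{i,j=0}^k+\eta I,\qquad R(x)=\varphi(x)^\top H^{-1}\varphi(x),\\
G_{B,\eta}(\Sigma)=\det(H)\,(I-\Sigma)^DR(\Sigma).
\end{gathered}\tag{3}
$$
The $(i,j)$ cofactor of $H$ has degree at most $k(k+1)-i-j$ in $\Sigma$. Hence $G_{B,\eta}$ is a polynomial of degree at most $n_0$.

For $A\succ0$ with eigenvalues $\alpha_1\le\dots\le\alpha_p$, put $f(A)=\sum_{i\le k+1}\log\alpha_i$. The algorithm increases $f(A)$ much faster than it increases $A$ along $\mathcal S_\star$.

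**Algorithm 1.** Set
$$
T=\lceil5(k+1)\log(1/\varepsilon)\rceil,\qquad \zeta=\frac{c_0\,\delta^D\,2^{-(k+1)(k+2)T}}{544(k+1)},\qquad A=I .
$$
Split the domains into $T$ batches of size $\lfloor E/T\rfloor$. For each batch:

1. Write $A=\sum_i\alpha_iv_iv_i^\top$. Set $B=\sum_{i\le k}\alpha_i^{-1}v_iv_i^\top$ and $\eta=1/\alpha_{k+1}$.
2. Estimate the symmetric matrices $G_{B,\eta}(\Sigma_e)$ entrywise by Lemma B.1. Average over the batch and add $\zeta I$ to obtain $\widetilde G$. Abort unless $\widetilde G\succ0$.
3. Replace $A$ by $A+s\widetilde G$, where $s\in\{2^j:j\in\mathbb Z\}$ is the smallest value that increases $f$ by at least $\log2$.

Return the span of the $k$ eigenvectors of $A$ with the smallest eigenvalues.

### 5.2 Identifying the invariant subspace

We run Algorithm 1 and then compare subspaces of its output in pairs. Each comparison uses a matrix $U\in\mathcal O_{p\times t}$, with $m<t\le k$ and first column $v$, and the following functions of $\Sigma$:

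- $d(\Sigma)$ is the sum of squares of all $(k+1)\times(k+1)$ minors of $[U,\Sigma U,\dots,\Sigma^rU]$.
- $h(\Sigma)$ is the minimum of $|P(\Sigma)v|^2$ over monic polynomials $P$ of degree $k$ with all roots in $[\tau+\delta,1]$.
- $M(\Sigma)=(U^\top\Sigma^jU)_{j=1}^{2r-1}$.
- $g(\Sigma)$ is the Euclidean distance from $M(\Sigma)$ to $\mathcal M:=\{M(\Sigma'):0\preceq\Sigma'\preceq I,\ d(\Sigma')=h(\Sigma')=0\}$.

In the definition of $\mathcal M$, the ambient dimension is $k(k+1)$ and $U$ consists of the first $t$ coordinate vectors. Thus $\mathcal M$ is a fixed compact semialgebraic set, and it contains $M(I)$. If $\overline d$ is small, we decide the comparison using $\overline g$. Otherwise we use a polynomial built from $d$ and (3). The thresholds are given in Appx. B.3.

## 6 Discussion and future work

Many domains can replace large domains almost entirely for containment. For identification, they can do so only to the extent given by Corollary 4.3. Our results concern powers of $p$ for fixed $k$ and $\delta$. The polynomials that bound $E$ have large degree, and we do not claim that the methods are practical as stated. Thm. 3.1 also makes no claim about the returned directions outside $\mathcal S_\star$. The best trade-off between $n$ and $E$ above the threshold remains open, as does the smallest possible $n_0$.

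## A Further related work

**Shared and individual subspaces.** Averaged local projectors are analyzed in [12] for general covariances, and in [11, 18] for low-rank matrices in isotropic noise. The latter papers exhibit errors of particular estimators that persist as the number of matrices grows. Song, Yang and Ma [16] find the minimax rate for two views whose signal spaces are estimable. They point out that this condition should not be regarded as necessary. Our results concern the regime in which local subspaces cannot be estimated. Duchi et al. [4] use few observations per source with non-isotropic noise, but their target is the span of the source means and involves no intersection.

**Sublinear estimation.** The moment estimator in Lemma B.1 and the order of its variance are due to Kong and Valiant [7, 8]. We include a short proof under (1). For estimating explained variance in one regression data set, [8] gives upper and lower bounds with exponents that tend to one as the accuracy improves. The exponent $a_r$ is independent of the accuracy, and our lower bounds must survive polynomially many independent data sets.

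**Borrowed tools.** The function $1/R$ is a regularized Christoffel function [9], and the potential $f$ is modeled on the volume argument of the ellipsoid method. Estimation by pairwise tests follows [1]. The exact statement behind Lemma B.4 is a uniqueness argument from realization theory [6]. The lower bounds use moment-matching priors [10] and bidiagonalization [5], which [2] applies to spiked matrices. To our knowledge, the iteration in Algorithm 1 and the approximation in Lemma B.5 are new.

## B Proofs

### B.1 Additional intermediate results

A *moment polynomial of degree at most $N$* is a linear combination of products $\prod_iu_i^\top\Sigma^{j_i}v_i$, with unit vectors $u_i,v_i$ and $\sum_ij_i\le N$. Its *size* is the sum of the absolute values of its coefficients.

**Lemma B.1 (Moment estimation).** A moment polynomial of degree at most $N$ and size $\Lambda$ has an unbiased estimator from $n\ge N$ observations of one domain, with variance at most $C_N\Lambda^2\sum_{s=1}^Np^{s-1}n^{-s}$.

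*Proof.* It suffices to treat one product. Replace each factor $\Sigma$ by $x_ix_i^\top$, using distinct indices, and average over all assignments of indices. This is unbiased. By (1) and Cauchy–Schwarz,
$$
\mathbb E|xx^\top y|^2\le\kappa p|y|^2,\qquad \mathbb E(u^\top xx^\top y)^2\le\kappa|u|^2|y|^2 .
$$
Iterating these bounds and using $\|\Sigma\|\le1$, the conditional expectation of a term given $s\ge1$ of its observations has second moment at most $\kappa^sp^{s-1}$. This also bounds the covariance of two terms that share exactly $s$ observations. Such pairs form a fraction at most $C_Nn^{-s}$ of all pairs, and disjoint terms are independent. ∎

**Lemma B.2 (Properties of $R$).** In (3), let $\Sigma=\Sigma_e$. Then $\operatorname{Tr}(BR(\Sigma))\le k+1$, and $0\le R\le(k+1)/\eta$ on $[0,1]$. Moreover,
$$
R(x)\ge\frac{\delta^{2k}}{\operatorname{Tr}(B\Pi_e^\perp)+4^k\eta}\qquad\text{for }0\le x\le\lambda_{k+1}(\Sigma).
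$$

*Proof.* We have $H\succeq\eta I$ and $\operatorname{Tr}(BR(\Sigma))=\operatorname{Tr}(H^{-1}(H-\eta I))$, which give the first two claims. Write $P(x)=\prod_{i\le k}(x-\lambda_i(\Sigma))=\pi^\top\varphi(x)$. Then $|\pi|\le2^k$ and $P(\Sigma)^2\preceq\Pi_e^\perp$, so $\pi^\top H\pi\le\operatorname{Tr}(B\Pi_e^\perp)+4^k\eta$. For the stated $x$, Cauchy–Schwarz gives $\delta^{2k}\le P(x)^2\le(\pi^\top H\pi)R(x)$. ∎

**Lemma B.3 (Progress).** The function $f$ is concave and increasing. If $A\succ0$, $\Pi$ is a rank-$k$ projector and $\beta=\|\Pi^\perp A^{-1}\Pi^\perp\|$, then
$$
f(A+17\,\Pi^\perp/\beta)\ge f(A)+\log2 .
$$

*Proof.* By interlacing, $f(A)$ is the minimum of $\log\det(U^\top AU)$ over $U\in\mathcal O_{p\times(k+1)}$. This proves the first claim.

Let $x=\alpha_{k+1}$. If $17/\beta\ge2x$, the $(k+1)$st smallest eigenvalue at least doubles, and we are done. Otherwise, take a unit $y\in\operatorname{Im}\Pi^\perp$ with $y^\top A^{-1}y=\beta$. Let $\alpha_i'\ge\alpha_i$ be the eigenvalues of $A+17yy^\top/\beta$. The rank-one determinant formula gives
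$$
\prod_i\frac{\alpha_i'}{\alpha_i}=18,\qquad\prod_i\frac{\alpha_i'+x}{\alpha_i+x}\le1+\frac{17}{\beta x}<3 .
$$
For $\alpha_i\ge x$ we have $\alpha_i'/\alpha_i\le\big((\alpha_i'+x)/(\alpha_i+x)\big)^2$. So the indices $i>k+1$ contribute a factor of at most $9$ to the first product, and the others contribute at least $2$. Since $yy^\top\preceq\Pi^\perp$, the claim follows. ∎

**Lemma B.4 (Stability).** There are constants $K\ge1$ and $\nu\in(0,1]$, independent of $p$ and $U$, such that the functions of §5.2 satisfy
$$
h\le K(d+g)^\nu,\qquad g\le K(d+h)^\nu\qquad\text{for all }0\preceq\Sigma\preceq I .
$$

*Proof.* Let $\mathcal K_j$ be the column space of $[U,\dots,\Sigma^jU]$. Compressing $\Sigma$ to $\mathcal K_k$ changes none of the functions. After padding with zeros and rotating, we may therefore take $p=k(k+1)$, with $U$ the first $t$ coordinate vectors. The functions are then continuous and semialgebraic on a fixed compact semialgebraic set.

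For such functions, Łojasiewicz's inequality [3, Cor. 2.6.7] states that $|f_2|\le K|f_1|^\nu$ for some $K,\nu$ whenever $f_2$ vanishes on the zero set of $f_1$. It thus suffices to show that $d+g$ and $d+h$ have the same zeros. If $d=h=0$, then $g=0$ by definition.

Conversely, suppose that $d(\Sigma)=g(\Sigma)=0$. Choose $\Sigma'$ with $M(\Sigma')=M(\Sigma)$ and $d(\Sigma')=h(\Sigma')=0$. The spaces $\mathcal K_j$ increase strictly until they become $\Sigma$-invariant. Since $\dim\mathcal K_0\ge m+1$ and $\dim\mathcal K_r\le m+r$, the space $\mathcal K_{r-1}$ is $\Sigma$-invariant. The same holds for $\Sigma'$.

Equality of the moments up to order $2r-2$ shows that $\Sigma^jU\mapsto\Sigma'^jU$, $j<r$, defines an isometry between these two spaces. Equality up to order $2r-1$ shows that it intertwines $\Sigma$ and $\Sigma'$. Hence $h(\Sigma)=h(\Sigma')=0$. ∎

The next lemma gives both lower bounds. It says that the law of a small domain is almost a polynomial in any parameters that leave the low moments unchanged. We write $\|\cdot\|_1$ for the total variation norm.

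**Lemma B.5 (Polynomial approximation of the data law).** Let $\ell\ge1$ be an integer and let $0<a<1-1/(2\ell+1)$. There is $\omega=\omega(a,\ell)>0$ with the following property.

Fix $v\in\mathbb R^d$ and a real matrix $F(z)$ with $d$ rows that is affine in $z\in\mathbb R^s$. Put $A(z)=F(z)F(z)^\top$, and suppose that
$$
v^\top A(z)^iv\ \text{ does not depend on }z\text{ for }0\le i\le2\ell-2. \tag{4}
$$
Draw $W$ uniformly from $\mathcal O_{q\times d}$ and, independently, $\xi\sim\mathcal N(0,I_n)$. Given these, draw independent vectors $x_i\sim\mathcal N(\xi_iWv,\ I+WA(z)W^\top)$. Let $P_z$ be the law of $(\xi,x_1,\dots,x_n)$.

Then, for every $N\ge1$, all large $q$ and all $n\le q^a$, there is a polynomial $Q_z$ in $z$ of degree at most $N$, with signed measures as coefficients, such that
$$
\|P_z-Q_z\|_1\le q^{-\omega N}\qquad\text{for all }z\in[-1,1]^s .
$$

*Proof.* **Step 1: Reduce the data to a recursion.** Put $y_0=\xi$, $v_1=v$ and $F_1=F(z)$. For $j=1,\dots,n$, use fresh standard Gaussian vectors $g_j,g_j'$ and a fresh chi-squared variable to generate
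$$
\begin{aligned}
h_j&=|y_{j-1}|v_j+g_j+F_jg_j', & b_j&=h_j^\top h_j+\chi^2_{q-j+1-d},\\
c_j&=h_j/\sqrt{b_j},\quad u_j=F_j^\top c_j, & y_j&\sim\mathcal N\big(0,(1+u_j^\top u_j)I_{n-j}\big),\\
v_{j+1}&=\frac{K_jF_ju_j}{1+u_j^\top u_j}, & F_{j+1}&=K_jF_j(I+u_ju_j^\top)^{-1/2},
\end{aligned}\tag{5}
$$
where $K_j=(I-c_jc_j^\top)^{1/2}$. We claim that $P_z$ is the image of the law of $(y_0,b_1,y_1,\dots,b_n)$ under a Markov kernel that does not depend on $z$.

Arrange the $x_i$ as the rows of a matrix, and rotate the sample space so that $\xi$ points along the first axis. Only the first row $x$ now has a nonzero mean. It satisfies $W^\top x=h_1$ and $|x|^2=b_1$. By rotational invariance, its direction is uniform and independent of $(y_0,h_1,b_1)$.

Next rotate the features so that $x$ points along the first axis. Conditionally, $W$ then has first row $c_1^\top$ and remaining rows $W'K_1$, with $W'$ uniform on $\mathcal O_{(q-1)\times d}$. Each other observation has the form $\epsilon+WF_1\epsilon'$, with $\epsilon,\epsilon'$ standard Gaussian. The first coordinates of these observations form $y_1$, which is independent of $W'$.

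Given its first coordinate $y$, an observation has $\epsilon'$ with mean $yu_1/(1+u_1^\top u_1)$ and covariance $(I+u_1u_1^\top)^{-1}$. So the remaining $(n-1)\times(q-1)$ block follows the original model, with $(y_1,v_2,F_2,W')$ in place of $(\xi,v,F,W)$. Induction proves the claim. The kernel draws the uniform directions and undoes the rotations.

It therefore suffices to approximate the joint density $\rho_z$ of all the variables $y_j,g_j,g_j',b_j$.

**Step 2: Extend to complex parameters.** Put $L=q^\omega$ and $\theta=\sqrt{n/q}$. We write $X\lesssim Y$ if $X\le L^{C_\ell}Y$ for large $q$, where $C_\ell$ depends only on $\ell$. Both $\theta$ and $n\theta^{4\ell}=n^{2\ell+1}/q^{2\ell}$ are bounded by negative powers of $q$. We choose $\omega$ so small that they still tend to zero after multiplication by any of the finitely many powers of $L$ below.

Let $\Omega$ be the set on which $|g_j|,|g_j'|\le L$, $|y_j|\le L\sqrt n$ and $b_j\ge q/2$ for all $j$. Fix a point of $\Omega$, and let $z$ be complex with $\max_i|z_i|\le L$. Define $h_j,c_j,u_j,v_j,F_j$ by (5), using transposes without conjugation and power series for the square roots.

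For large $q$ we have $\|F_1\|\le L^2/2$ and $t_j:=|y_{j-1}|/\sqrt{b_j}\le\sqrt2L\theta$. As long as $\|F_j\|\le L^2$ and $|c_j|\le L^{-6}$, the recursion gives
$$
|c_{j+1}|\le L^6\theta|c_j|+L^4q^{-1/2},\qquad\|F_{j+1}\|\le\|F_j\|\exp(2L^4|c_j|^2).
$$
Also $|c_1|\le L^6\theta+L^4q^{-1/2}$. Induction yields
$$
\|F_j\|\le L^2,\qquad|c_j|\le(L^6\theta)^j+2L^4q^{-1/2}, \tag{6}
$$
because the second bound implies $\sum_{j\le n}|c_j|^2\lesssim\theta^2$. All these quantities are thus analytic in $z$.

The bound (6) uses only the constraints on variables generated before $y_j$. For real $z\in[-1,1]^s$, consider the first violated constraint. Gaussian and chi-squared tail bounds show that $\Omega^c$ has probability at most $e^{-L}$ for large $q$.

**Step 3: Bound the imaginary parts.** We show that, uniformly on $\Omega$,
$$
\sum_{j\le n}\Big(q\,|\Im(c_j^\top c_j)|^2+n\,|\Im(u_j^\top u_j)|^2\Big)\lesssim n\theta^{4\ell}+\theta^2 . \tag{7}
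$$
By (6), the terms with $j>\ell$ contribute $\lesssim q\theta^{4\ell+4}+n/q$, which suffices.

For $j\le\ell$, put $A_j=F_jF_j^\top$, so that $u_j^\top u_j=c_j^\top A_jc_j$. Setting all $g_j,g_j'$ to zero gives the noiseless recursion
$$
c_j=t_jv_j,\qquad v_{j+1}=\frac{K_jA_jc_j}{1+c_j^\top A_jc_j},\qquad A_{j+1}=K_j\Big(A_j-\frac{A_jc_jc_j^\top A_j}{1+c_j^\top A_jc_j}\Big)K_j .
$$
On the region $|c|\le L^{-6}$, $\|A\|\le L^4$, these maps have derivatives $\lesssim1$. Removing the noise therefore changes $c_j$ and $A_j$ by $\lesssim q^{-1/2}$. Since $|c_j|\lesssim\theta$, it changes $c_j^\top c_j$ and $c_j^\top A_jc_j$ by $\lesssim\theta q^{-1/2}$. This contributes $\lesssim\theta^2$ to (7).

In the noiseless recursion, replace every $t_j$ by $xt_j$, with $x$ complex. For $|x|\le1/(L^{12}\theta)$, the induction of Step 2 gives $|c_j|\le L^{-6j}$. Hence $c_j^\top c_j$ and $c_j^\top A_jc_j$ are analytic in $x$ and bounded by $1$. Their coefficients of $x^i$ have modulus at most $(L^{12}\theta)^i$.

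The coefficients of all series here are real combinations of expressions built from $v$ and $A(z)$. Say that a series has *order $w$* if each term in its coefficient of $x^i$ contains at most $i+w$ factors $A(z)$. Orders add under multiplication. By induction, $v_j$ and $K_j$ have order $0$, $c_j$ has order $-1$, and $A_j$ has order $1$. So $c_j^\top A_jc_j$ has order $-1$, and $c_j^\top c_j$ has order $-2$.

Scalar expressions are products of moments $v^\top A(z)^{i}v$. The polynomial identities (4) extend to complex $z$, so a scalar expression with at most $2\ell-2$ factors $A(z)$ is real. Evaluating at $x=1$ gives
$$
|\Im(c_j^\top A_jc_j)|\lesssim\theta^{2\ell},\qquad|\Im(c_j^\top c_j)|\lesssim\theta^{2\ell+1}.
$$
Since $q\theta^2=n$, this proves (7).

**Step 4: Bound the complex density.** The density $\rho_z$ is a product of conditional densities. Those of $y_0,g_j,g_j'$ do not involve $z$. The others are analytic in $z$ on $\Omega$.

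The factor for $b_j$ is a chi-squared density, with at most $q$ degrees of freedom, evaluated at $w=b_j-h_j^\top h_j=b_j(1-c_j^\top c_j)$. Its modulus is at most the same density at $b_j-\Re(h_j^\top h_j)$, multiplied by
$$
(|w|/\Re w)^{q/2}\le\exp\big(q|\Im(c_j^\top c_j)|^2\big).
$$
The factor for $y_j$ is a Gaussian density with complex variance $w=1+u_j^\top u_j$. Its modulus is at most the Gaussian density with variance $|w|^2/\Re w$, multiplied by
$$
(|w|/\Re w)^{n/2}\le\exp\big(n|\Im(u_j^\top u_j)|^2\big).
$$
By (7), the product of all multipliers is at most $2$ on $\Omega$. The parameters of each real density depend only on earlier variables. Integrating from the last variable to the first gives $\int_\Omega|\rho_z|\le2$.

**Step 5: Truncate the Taylor series.** Fix $z\in[-1,1]^s$, and apply Cauchy's formula to $x\mapsto\rho_{xz}\mathbf 1_\Omega$ on the circle $|x|=L$. The homogeneous Taylor term of degree $i$ has $L^1$ norm at most $2L^{-i}$. Truncation at degree $N$ therefore approximates $\rho_z$ within $4L^{-N-1}+e^{-L}\le q^{-\omega N}$. Applying the kernel of Step 1 does not increase this error. ∎

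### B.2 Proof of Thm. 3.1

**Step 1: Estimation error.** In each round $A\succeq I$, and $A$ depends only on earlier batches. The entries of $G_{B,\eta}$ are then moment polynomials of degree at most $n_0$ and size at most $C$. By Lemma B.1, the estimate from one domain has expected squared Frobenius error at most $Cp(1+p/n)^{n_0}$.

Let $\overline G$ be the batch average of $G_{B,\eta}(\Sigma_e)$. Since $\zeta\ge c\varepsilon^C$, Chebyshev's inequality shows that, with probability at least $0.99$,
$$
0\preceq\overline G\prec\widetilde G\preceq\overline G+2\zeta I
$$
in every round. We work on this event.

**Step 2: Bound the step size.** Let $H_e,R_e$ be given by (3) for $\Sigma_e$, and put
$$
\beta_e=\|\Pi_e^\perp A^{-1}\Pi_e^\perp\|,\qquad w_e=\det(H_e)\,(1-\lambda_{k+1}(\Sigma_e))^D .
$$
By Courant–Fischer, $\eta\le\beta_e$. Since $B\preceq A^{-1}$ has rank $k$, also $\operatorname{Tr}(B\Pi_e^\perp)\le k\beta_e$. Lemma B.2 gives
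$$
G_{B,\eta}(\Sigma_e)\succeq c_0w_e\Pi_e^\perp/\beta_e .
$$
Put $s_*=17/(c_0\overline w)$. Then $s_*\widetilde G$ dominates a convex combination of the matrices $17\Pi_e^\perp/\beta_e$. By Lemma B.3, the step $s_*$ increases $f$ by at least $\log2$. Hence $s<2s_*$.

Moreover, $A+s\widetilde G\preceq2(A+\frac s2\widetilde G)$. By minimality of $s$, each round increases $f$ by at most $(k+2)\log2$. It follows that $\eta\ge2^{-(k+2)T}$ and
$$
\overline w\ge\delta^D\eta^{k+1}\ge544(k+1)\zeta/c_0 . \tag{8}
$$

**Step 3: Bound the growth along $\mathcal S_\star$.** Let $u\in\mathcal S_\star$ be a unit vector. Write $u=u_0+u_1$, where $u_0$ is its projection onto $\operatorname{span}(v_1,\dots,v_k)$. Then $u_0u_0^\top\preceq(u_0^\top Au_0)B$ and $|u_1|^2\le\eta\,u_1^\top Au_1$. Lemma B.2 gives
$$
u^\top R_e(\Sigma_e)u\le2(k+1)\,u^\top Au .
$$
We have $u\in\operatorname{Im}\Pi_e$ and $1-\lambda_k(\Sigma_e)\le(1-\delta)(1-\lambda_{k+1}(\Sigma_e))$. Therefore
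$$
u^\top\overline Gu\le2(k+1)(1-\delta)^D\,\overline w\,u^\top Au .
$$
The definition of $D$, the bound (8) and $u^\top Au\ge1$ now give
$$
s\,u^\top\widetilde Gu\le\frac{68(k+1)(1-\delta)^D}{c_0}\,u^\top Au+\frac{68\zeta}{c_0\overline w}\le\frac{u^\top Au}{4(k+1)} .
$$

**Step 4: Conclude.** After $T$ rounds, $u^\top Au\le e^{T/(4(k+1))}$, while $\alpha_{k+1}\ge2^{T/(k+1)}$. The squared distance of $u$ from the output is at most
$$
u^\top Au/\alpha_{k+1}\le e^{-0.4\,T/(k+1)}\le\varepsilon^2 .
$$
Each moment estimate averages $O(n^{n_0})$ terms. The step $s$ lies in $[c,C\varepsilon^{-C}]$ and is found in logarithmically many trials. So the running time is polynomial. ∎

### B.3 Proof of Thm. 3.2

**Step 1: Choose the scales.** With $K,\nu$ from Lemma B.4, put $g_0=\big(\delta^{2k}\gamma\varepsilon^2/(16K)\big)^{1/\nu}$. Choose $\Delta$ such that $3\Delta\le g_0/4$ and $K(4\Delta)^\nu\le g_0/4$. Put $\eta=c_1(\Delta\varepsilon^2)^{k+2}$, where $c_1$ is a sufficiently small constant. Both $\Delta$ and $\eta$ can be taken to be at least $c(\varepsilon\gamma)^C$.

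**Step 2: Reduce to pairwise comparisons.** Run Algorithm 1 with accuracy $\eta/2$ on the first $n_0$ observations of each domain, and call the output $\mathcal V$. All later estimates use the remaining observations.

Take an $\eta/2$-net, in projector distance, of the subspaces of $\mathcal V$ of dimension at least $m$. It has at most $C\eta^{-k^2}$ elements. The subspace $\Pi_{\mathcal V}\mathcal S_\star$ is within $\eta/2$ of $\mathcal S_\star$, so some element $\mathcal S^\circ$ of the net is within $\eta$ of $\mathcal S_\star$.

For each pair of elements at distance more than $\varepsilon/2$, we construct a comparison that $\mathcal S^\circ$ wins whenever it takes part. We return any element that never loses. Such an element exists, and it is within $\varepsilon/2+\eta\le\varepsilon$ of $\mathcal S_\star$.

Label a pair $\mathcal S,\mathcal S'$ so that some unit $v\in\mathcal S'$ has distance more than $\varepsilon/2$ from $\mathcal S$. Let $U$ be an orthonormal basis of $\mathcal S+\operatorname{span}(v)$ with first column $v$. Write $b_e=|\Pi_e^\perp v|^2$ and $d_e=d(\Sigma_e)$. We must distinguish two situations.

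- **(I)** If $\mathcal S'=\mathcal S^\circ$, then $b_e\le\eta^2$ for all $e$.
- **(II)** If $\mathcal S=\mathcal S^\circ$, then $\overline b\ge\gamma\varepsilon^2/16$, and $d_e\le C(b_e+\eta^2)/\varepsilon^2$ for all $e$.

The first claim in (II) follows from the agreement gap. For the second, every unit vector in $\operatorname{Im}U$ equals $y+tv$ with $y\in\mathcal S$ and $|y|,|t|\le3/\varepsilon$. Hence $\|\Pi_e^\perp U\|\le3(\eta+\sqrt{b_e})/\varepsilon$. The matrix $[U,\dots,\Sigma_e^rU]$ has bounded norm and is within $C\|\Pi_e^\perp U\|$ of a matrix of rank at most $k$. This gives the bound on $d_e$.

Estimate $\overline d$ to accuracy $\Delta$. If the estimate is at least $2\Delta$, use Step 3. Otherwise use Step 4.

**Step 3: The case $\overline d\ge\Delta$.** Use (3) with $B=vv^\top$, and define
$$
\sigma_e=v^\top\Big(\frac{I-\Sigma_e}{1-\tau}\Big)^DR_e(\Sigma_e)\,v,\qquad\psi_e=\det(H_e)\,(\sigma_e-c_0/2),\qquad Z=\overline{d^{k+2}\psi}.
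$$
The function $((1-x)/(1-\tau))^D$ lies in $[1,\delta^{-D}]$ on $[0,\tau]$, and in $[0,(1-\delta)^D]$ on $[\tau+\delta,1]$. Lemma B.2 therefore gives two implications:

- If $b_e\le\eta^2$, then $\sigma_e\le(k+1)\big((1-\delta)^D+\delta^{-D}\eta\big)\le c_0/2$, so $\psi_e\le0$.
- If $b_e\ge\eta$, then $\sigma_e\ge\delta^{2k}b_e/(b_e+4^k\eta)\ge c_0$, so $\psi_e\ge c_0\eta^{k+1}/2$.

Also $|\psi_e|\le C$, because $\psi_e$ is a moment polynomial of bounded size.

In situation (I), we obtain $Z\le0$. In situation (II), every domain with $b_e<\eta$ has $d_e\le C\eta/\varepsilon^2$. Thus, for all $e$,
$$
d_e^{k+2}\psi_e\ge\tfrac12c_0\eta^{k+1}d_e^{k+2}-C(\eta/\varepsilon^2)^{k+2}.
$$
Averaging and using Jensen's inequality gives
$$
Z\ge\eta^{k+1}\Delta^{k+2}(c_0/2-Cc_1)\ge\eta^{k+2}.
$$
An estimate of $Z$ to accuracy $\eta^{k+2}/3$ decides the comparison.

**Step 4: The case $\overline d\le3\Delta$.** We have $\delta^{2k}b_e\le h(\Sigma_e)\le b_e$. The lower bound follows from the common level. For the upper bound, take the top $k$ eigenvalues as the roots of $P$.

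By Jensen's inequality, the bounds of Lemma B.4 also hold for averages. In situation (I), they give $\overline g\le K(4\Delta)^\nu\le g_0/4$. In situation (II), they give $\overline g\ge g_0-3\Delta\ge3g_0/4$. An estimate of $\overline g$ to accuracy $\Delta$ decides the comparison.

**Step 5: Estimate the statistics.** By Cauchy–Binet, $d_e$ is a moment polynomial of bounded degree and size. So is $d_e^{k+2}\psi_e$. By Lemma B.1, their averages can be estimated with variance at most $Cp^C/E$. Under (2), Chebyshev's inequality and a union bound give the required accuracy for all pairs with probability at least $0.99$.

To estimate $\overline g$, fix an orthonormal basis $V$ of $\mathcal V$. Estimate $V^\top\Sigma_e^jV$ for $j\le2r-1$ separately in each domain. If $n\ge\Gamma p^{a_r}$ with $\Gamma\ge1$, then
$$
p^{s-1}n^{-s}\le1/\Gamma\qquad\text{for }1\le s\le2r-1 .
$$
Take $\Gamma=C\Delta^{-2}$. By Lemma B.1 and Markov's inequality, the average Euclidean error of these estimates is at most $\Delta$ with probability at least $0.99$. Compression gives estimates of $M(\Sigma_e)$ for every $U$ at once, with no larger error. Distance to $\mathcal M$ is $1$-Lipschitz, so all the $\overline g$ are estimated to accuracy $\Delta$.

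Finally, by quantifier elimination, comparing the distance to $\mathcal M$ with a number takes a fixed number of polynomial sign tests. The distance can thus be computed by bisection, and the whole method runs in polynomial time. ∎

### B.4 Proof of Thm. 4.1

**Step 1: Reduce to two scenarios.** In each scenario, the covariances are drawn independently across domains. A fixed number of coordinates are *visible*. The other $q=p-O(1)$ coordinates are *hidden*, and are rotated by an independent uniform orthogonal matrix in each domain.

By symmetry, $\mathbb E(I-\overline\Pi)$ is block diagonal, and its hidden block is at least $(1-k/q)I$. Also $\mathbb E\|\overline\Pi-\mathbb E\overline\Pi\|_{\mathrm F}^2\le k/E\to0$.

Let $\mathcal S$ be the kernel of the visible block. It lies almost surely in every top-$k$ subspace. So, with probability tending to one, $\mathcal S_\star=\mathcal S$. The agreement gap then holds for any fixed $\gamma<1$ that lies a fixed margin below the nonzero eigenvalues of the visible block.

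It suffices to construct two scenarios whose kernels are more than $2\varepsilon$ apart and whose single-domain laws differ by $o(p^{-b})$. The laws of all $E$ domains then differ by $o(1)$, and no output is accurate for both. By slightly increasing $a$, we may assume that $n\le q^a$.

**Step 2: Construct a family of covariances.** First let $m\ge1$. Put $\mu_+=(1+\tau+\delta)/2$ and $\mu_-=2\tau/3$. Let $J(x)$ be the $(r+1)\times(r+1)$ tridiagonal matrix with diagonal $(\mu_+,\dots,\mu_+,x)$ and off-diagonal entries equal to a small constant $\varrho>0$. For $z\in(0,1)^2$, let $x=\tau/2+z_1^2$ and $x'=\tau/2+z_2^2$, and set
$$
\Sigma(z)=\mu_+I_{m-1}\oplus J(x)\oplus(x')\oplus(\tau/3)I .
$$
The first $m+1$ coordinates are visible. They include the first two coordinates of $J$. For small $\varrho$, the following two types satisfy (1) and have common level $\tau$.

- *Type A:* $(x,x')$ is near $(\mu_+,\mu_-)$. The top-$k$ subspace is spanned by the first $k$ coordinates, so it contains every visible direction.
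- *Type B:* $(x,x')$ is near $(\mu_-,\mu_+)$. The matrix $J(x)$ has exactly one eigenvalue $\lambda(x)<\tau$, with unit eigenvector $w$. A visible direction lies in the top-$k$ subspace exactly when it is orthogonal to $w$.

The eigenvector equations imply $w_1\ne0$, $w_{r+1}\ne0$ and $w_2/w_1=(\lambda(x)-\mu_+)/\varrho$. Moreover, $\lambda'(x)=w_{r+1}^2>0$. So the $m$-dimensional space $\mathcal S(z)$ of visible directions orthogonal to $w$ is different for different values of $x$.

**Step 3: Apply Lemma B.5.** The law of the visible coordinates does not depend on $z$. Condition on them, and divide the hidden coordinates by $\sqrt{\tau/3}$. Before rotation, the first $r$ hidden coordinates have mean $\xi v$ and covariance $I+A(z)$, and the others are standard Gaussian.

Here $\xi$ is a standardized linear function of the visible coordinates, and $v$ is a multiple of the first basis vector. Neither depends on $z$. Furthermore,
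$$
A(z)=A_0+(3/\tau)\operatorname{diag}(0,\dots,0,z_1^2,z_2^2),
$$
where $A_0$ is tridiagonal, has its last coordinate decoupled, and is positive definite for small $\varrho$. Thus $A(z)=F(z)F(z)^\top$ with $F(z)=[A_0^{1/2},\ \sqrt{3/\tau}\operatorname{diag}(0,\dots,0,z_1,z_2)]$. The part of the visible vector that is independent of $\xi$ carries no information about $z$.

Put $\ell=r-1$. Expand $v^\top A(z)^iv$ as a sum over closed walks from coordinate $1$. A walk that involves $z$ must reach coordinate $\ell$, use its diagonal entry and return. This takes at least $2\ell-1$ steps, so (4) holds.

Since $1-1/(2\ell+1)=a_r$, Lemma B.5 applies. Choose $N$ with $\omega N>b$. Two priors on $z$ that agree on all polynomials of degree at most $N$ then give single-domain laws within $2q^{-\omega N}=o(p^{-b})$.

**Step 4: Match moments.** Fix a product grid of $(N+1)^2$ parameters of type A. Let $\Lambda_y$ be the Lagrange polynomial of the grid point $y$. Every polynomial $Q$ of degree at most $N$ satisfies $Q(z)=\sum_y\Lambda_y(z)Q(y)$.

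Fix $z^0$ of type B, and choose a nearby $z^1$ with a different first coordinate. Let $\nu_0$ be uniform on the grid, and set
$$
\nu_1(y)=\nu_0(y)+\Lambda_y(z^0)-\Lambda_y(z^1).
$$
For $z^1$ close enough to $z^0$, this is a probability distribution.

In scenario $i\in\{0,1\}$, take $z=z^i$ with probability $1/2$, and otherwise draw $z$ from $\nu_i$. These priors agree on all polynomials of degree at most $N$. Their kernels are the distinct spaces $\mathcal S(z^0)$ and $\mathcal S(z^1)$, and we let $\varepsilon$ be one third of their distance.

The nonzero eigenvalue of the visible block is $(w_1^2+w_2^2)/2$. For $z^1$ near $z^0$, it is bounded below independently of $N$. This proves the theorem for $m\ge1$.

**Step 5: The case $m=0$.** Omit the block $\mu_+I_{m-1}$, let $J$ have size $k=r$, and make only its first coordinate visible. Step 3 is unchanged. The first prior is $\nu_0$. The second puts mass $t$ on $z^0$ and mass $\nu_0(y)-t\Lambda_y(z^0)$ on each grid point $y$, for a small $t>0$.

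These priors again agree on polynomials of degree at most $N$. The visible block is $0$ in the first scenario and $tw_1^2>0$ in the second. The kernels are a line and $\{0\}$, which are at distance $1$. ∎

### B.5 Proof of Thm. 4.2

We use Step 1 of Appx. B.4, with $m+1$ visible coordinates that are independent of the hidden ones. Their covariance is $I_{m-1}\oplus\operatorname{diag}(1,2/3)$ in odd domains and $I_{m-1}\oplus\operatorname{diag}(2/3,1)$ in even domains. The hidden covariance is
$$
\tfrac16\big(I+5W\operatorname{diag}(z)^2W^\top\big).
$$
Lemma B.5 applies with $v=0$ and $F(z)=\sqrt5\operatorname{diag}(z)$. Condition (4) holds for every $\ell$, so every $a<1$ is covered. Since $\omega$ does not depend on the length of $z$, we may first fix $N$ with $\omega N>b$.

The law $P_z$ is invariant under permutations of $z$. By averaging, we may take $Q_z$ to be symmetric. It then depends only on the power sums $\sum_iz_i^j$ with $j\le N$.

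Choose $x\in(0,0.4)^N$ with distinct entries. The map from $x$ to its first $N$ power sums has an invertible Jacobian there, by the Vandermonde formula. For a large integer $M$, the inverse function theorem gives $x'\in(0,0.4)^N$ with
$$
\sum_ix_i'^{\,j}=\sum_ix_i^j+1/M\qquad(1\le j\le N).
$$
Let $z^+$ consist of $r$ ones and $M$ copies of $x$. Let $z^-$ consist of $r-1$ ones, one zero and $M$ copies of $x'$. Their first $N$ power sums agree, so $\|P_{z^+}-P_{z^-}\|_1=o(p^{-b})$.

With $z^+$, exactly $k$ eigenvalues equal $1$, and the next equals $2/3$. With $z^-$, the $k$th eigenvalue equals $2/3$, and the next is below $1/3$. Both cases satisfy (1).

Scenario I uses $z^+$ in odd domains and $z^-$ in even domains. Scenario II does the reverse. In each scenario, the kernel consists of the first $m-1$ coordinates and one of the other two visible coordinates, a different one in each case. The kernels are at distance $1$, and the nonzero eigenvalue of the visible block tends to $1/2$. ∎

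### B.6 Proof of Corollary 4.3

Thms. 3.1 and 3.2 give the first two upper bounds. For the third, let $n\ge p$. Gaussian sample covariances satisfy $\mathbb E\|\widehat\Sigma_e-\Sigma_e\|\le C\sqrt{p/n}$ [17, Thm. 4.7.1]. By the Davis–Kahan theorem, the average empirical projector estimates $\overline\Pi$ at the same rate. Applying that theorem again, its eigenspace for eigenvalues above $1-\gamma/2$ identifies $\mathcal S_\star$ with probability at least $0.9$ once $n\ge Cp/(\varepsilon\gamma)^2$.

For the lower bounds, suppose that (2) suffices for some $a$ below the claimed exponent. Choose $a'$ strictly between the two. Apply Thm. 4.1 or Thm. 4.2 with $n=\lfloor p^{a'}\rfloor$ and $E=\lfloor p^{C+1}\rfloor$. The resulting $\varepsilon$ and $\gamma$ do not depend on $p$, so (2) holds for large $p$. This is a contradiction. ∎
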